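# LIPSCHITZ SELECTIONS OF TILTED SOLUTIONS OF MONOTONE EQUILIBRIUM PROBLEMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monotone equilibrium problems on compact convex subsets of $R^d$ are considered. The bifunctions are convex and uniformly Lipschitz in the second variable, and upper hemicontinuous in the first. For every $\delta>0$, each problem is assigned an exact solution of a linear tilt of size at most $\delta$, so that the assigned point is globally Lipschitz in the bifunction (uniform distance) and in the constraint set (Hausdorff distance). No strong monotonicity, smoothness or uniqueness is required, and the selection can pass through any given solution. On weakly compact convex sets in a Banach space, the same is proved for finitely many linear functionals of the solution. Applications are given to variational inequalities, saddle points and Lagrange multipliers, and to two classes of vector problems in which the tilt can be removed.

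**Key words:** *essential solution, monotone equilibrium problem, Lipschitz selection, Steiner point, Pareto–Nash equilibrium*

**Mathematics Subject Classification:** *90C31, 90C33, 90C29, 54C65*

## 1 Introduction

The theory of essential solutions, which goes back to Fort [10], asks which solutions of a problem survive all small changes of its data. Fan, Cheng and Wang [9] studied this question for vector optimization, with the constraint set perturbed in the Hausdorff metric. They obtained essential solutions from openness, compactness and uniqueness assumptions. For equilibrium problems and multiobjective games, the existence of essential components was proved in [18, 20]. These results do not say whether one can follow a single solution as the data vary, or how far it has to move.

Quantitative answers usually need stronger hypotheses. Strong monotonicity gives Hölder estimates [1, 19], and under Hausdorff perturbations their exponent is in general only $1/2$. Lipschitz or differentiable behavior is obtained from regularity conditions or error bounds; see [14] and the recent papers [4, 5]. For minimization problems, two other approaches avoid such conditions. Parametric variational principles [8, 11, 17] give continuity after a small perturbation of the objective, but no Lipschitz estimate. Sets of $\varepsilon$-minimizers of convex problems are Lipschitz in the data [2], so the Steiner point selects from them in a Lipschitz way [3, Chapter 9]. However, the selected point may violate the optimality condition by an amount that does not tend to zero with $\varepsilon$.

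We prove that a Lipschitz estimate and an arbitrarily small residual can be obtained together, even when there is no objective function. Theorem 3.6 treats monotone, upper hemicontinuous bifunctions that are convex and $\ell$-Lipschitz in the second variable, on compact convex subsets of $R^d$. It selects an exact solution of a problem tilted by at most $\delta$, with one Lipschitz constant for the whole class. Discontinuous monotone operators and nonsmooth convex–concave games are included. We know of no published result of this kind for monotone problems. The order $1/\delta$ of the constant is optimal. Its dependence on $d$ is large and is not claimed to be sharp.

The proof has two steps. The solution mapping of a monotone problem is not a gradient, so the integration by parts behind the Steiner point is unavailable. We recover it by passing to a skew-symmetric game, following Krauss [12], and tilting the two players independently. The resulting averages are stable, but they are not solutions. We then use them to build an exact penalty that lowers the affine dimension of the set of tilted solutions. After $d$ repetitions, one point is left.

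Section 2 contains the definitions and two examples. The selection theorem is proved in Section 3, and Section 4 applies it to particular models.

## 2 Preliminaries

Let $X$ be a Banach space, $\Omega\subset X$ a nonempty convex set, and $\pi:X\to R^d$ a linear mapping with $\|\pi\|\le1$, where $d\ge1$. The main case is $X=R^d$ with $\pi$ the identity. Euclidean norms are written $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For functions, $\|\cdot\|_\infty$ is the supremum norm, possibly infinite. Put $t_+=\max\{t,0\}$.

Let $\mathcal K$ be the family of nonempty weakly compact convex subsets of $\Omega$, with the Hausdorff metric $h$. Fix $\ell>0$, and let $\mathcal B$ consist of all $\varphi:\Omega\times\Omega\to R$ such that, for all $x,y\in\Omega$,

(A1) $\varphi(x,x)=0$ and $\varphi(x,y)+\varphi(y,x)\le0$;

(A2) $\varphi(x,\cdot)$ is convex and $\ell$-Lipschitz;

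(A3) $\limsup_{t\downarrow0}\varphi(x+t(y-x),y)\le\varphi(x,y)$.

For $(\varphi,K)\in\mathcal B\times\mathcal K$ and $p\in R^d$, consider the equilibrium problem (see [6])

$$(EP_p)\qquad \text{find } x\in K \text{ such that }\ \varphi(x,y)\ge\langle p,\pi(y-x)\rangle,\quad\forall y\in K.$$

The original problem is $(EP_0)$, and $p$ is called the tilt.

**Definition 2.1.** A *$\delta$-tilted solution* of $(\varphi,K)$ is a solution of $(EP_p)$ for some $p$ with $|p|\le\delta$. The set of these points is denoted by $S_\delta(\varphi,K)$.

**Definition 2.2** (cf. [9]). A point $\bar x\in S_0(\varphi,K)$ is *essential* if each neighborhood of $\bar x$ meets $S_0(\varphi',K')$ whenever $\|\varphi-\varphi'\|_\infty+h(K,K')$ is small enough.

In the examples, $\pi$ is the identity. The first one shows that a unique essential solution need not lie on a Lipschitz selection of $S_0$.

**Example 2.3.** Let $\Omega=K=[-1,1]$ and $\ell=2$. For $0\le t\le1/2$, put
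$$u_t(x)=\max\{x^2,\ tx+2t^2\},\qquad \varphi_t(x,y)=u_t(y)-u_t(x).$$
Every solution $x$ of a problem within distance $\varepsilon$ of $(\varphi_0,K)$ satisfies $x^2\le\varepsilon+\varepsilon^2$, so $0$ is essential. However, $S_0(\varphi_t,K)=\{-t\}$, while $\|\varphi_t-\varphi_0\|_\infty\le9t^2/4$.

The second example shows why selection theorems for convex-valued mappings do not apply to $S_\delta$.

**Example 2.4.** Let $K$ be the unit disc in $R^2$ and $\varphi(x,y)=\langle e,y-x\rangle$, where $|e|=1$. For $0<\delta<1$, the set $S_\delta(\varphi,K)$ is a circular arc. The midpoint of two distinct points of this arc solves no problem $(EP_p)$ with $|p|<1$.

**Remark 2.5.** We use two standard facts, with $K\in\mathcal K$.

1) A real function on $K\times K$ that is concave and continuous in the first variable, and convex and continuous in the second, has a saddle point. This is the minimax theorem [16], applied in the weak topology.

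2) Let $k:K\to R$ and $\psi:R^d\to R$ be convex, and let $x$ minimize $k+\psi\circ\pi$ on $K$. Then $x$ minimizes $k+\langle\xi,\pi\,\cdot\rangle$ on $K$ for some $\xi\in\partial\psi(\pi x)$. This is the sum rule [15, Theorem 23.8] for $\psi$ and the proper convex function $z\mapsto\inf\{k(y):y\in K,\ \pi y=z\}$.

## 3 Main Results

We begin with a stable version of the skew-symmetric representation in [12].

**Lemma 3.1.** *To each $\varphi\in\mathcal B$ one can assign $H_\varphi:\Omega\times\Omega\to R$ so that the following hold.*

(i) *$H_\varphi(x,y)=-H_\varphi(y,x)$, and $H_\varphi(x,\cdot)$ is convex and $\ell$-Lipschitz.*

(ii) *$\varphi(x,y)\le H_\varphi(x,y)\le-\varphi(y,x)$, and $\|H_\varphi-H_{\varphi'}\|_\infty\le\|\varphi-\varphi'\|_\infty$.*

(iii) *If $x\in K$ and $H_\varphi(x,y)\ge\langle p,\pi(y-x)\rangle$ for all $y\in K$, then $x$ solves $(EP_p)$.*

*Proof.* Put
$$\hat\varphi(x,y)=\sup\Big\{\sum_i t_i\varphi(x_i,y)-\ell\Big\|x-\sum_i t_ix_i\Big\|\Big\},$$
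where the supremum is over all finite convex combinations of points of $\Omega$. By (A1) and (A2),
$$\sum_i t_i\varphi(x_i,y)\le-\varphi\Big(y,\sum_i t_ix_i\Big)\le-\varphi(y,x)+\ell\Big\|x-\sum_i t_ix_i\Big\|.$$
Hence $\varphi(x,y)\le\hat\varphi(x,y)\le-\varphi(y,x)$. As a supremum, $\hat\varphi$ is convex in $y$ and $\ell$-Lipschitz in each variable. Mixing two convex combinations shows that it is concave in $x$. Also $\|\hat\varphi-\hat\varphi'\|_\infty\le\|\varphi-\varphi'\|_\infty$. Thus
$$H_\varphi(x,y)=\tfrac12\big(\hat\varphi(x,y)-\hat\varphi(y,x)\big)$$
satisfies (i) and (ii).

Part (iii) is Minty's argument. Let $y\in K$, $0<t<1$ and $y_t=x+t(y-x)$. By (ii), $\varphi(y_t,x)\le-t\langle p,\pi(y-x)\rangle$. Convexity gives
$$0=\varphi(y_t,y_t)\le t\varphi(y_t,y)-t(1-t)\langle p,\pi(y-x)\rangle .$$
Divide by $t$ and use (A3). □

A *game* on $K\in\mathcal K$ will mean a function $H:K\times K\to R$ such that $H(x,y)=-H(y,x)$ and each $H(x,\cdot)$ is convex and continuous. For $w=(p,q)\in R^{2d}$, put
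$$H^w(x,y)=H(x,y)+\langle p,\pi x\rangle-\langle q,\pi y\rangle,\qquad V(w)=\max_{x\in K}\min_{y\in K}H^w(x,y).$$
Let $Z(w)$ be the set of pairs $(\pi x,\pi y)$, where $(x,y)$ is a saddle point of $H^w$. It is nonempty by Remark 2.5. Write $J(p,q)=(p,-q)$ and $\sigma(p,q)=(q,p)$.

**Lemma 3.2.** *Let $H$ be a game on $K$.*

(i) *$Z$ is monotone, and $Z(\sigma w)=\sigma Z(w)$.*

(ii) *$V$ is Lipschitz, and $Z(w)=\{J\nabla V(w)\}$ wherever $V$ is differentiable.*

(iii) *$H$ has a saddle point of the form $(x,x)$.*

*Proof.* Let $(x,y)$ and $(x',y')$ be saddle points for $w$ and $w'$. Adding $H^w(x',y)\le H^w(x,y')$ and $H^{w'}(x,y')\le H^{w'}(x',y)$ gives
$$\langle p-p',\pi x-\pi x'\rangle+\langle q-q',\pi y-\pi y'\rangle\ge0.$$
Since $H^{\sigma w}(y,x)=-H^w(x,y)$, the pair $(y,x)$ is a saddle point for $\sigma w$. This proves (i). Taking $w=0$ also gives (iii), because the saddle points form a product set.

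The function $V$ is Lipschitz because $\pi K$ is bounded. The rest of (ii) follows from
$$V(p',q)\ge V(p,q)+\langle p'-p,\pi x\rangle,\qquad V(p,q')\le V(p,q)-\langle q'-q,\pi y\rangle.\qquad\square$$

Let $E$ and $E_0$ denote the averages over the unit ball and the unit sphere of $R^{2d}$. By Lemma 3.2, $Z$ is single-valued almost everywhere, and we can define $b\in R^d$ and a $2d\times2d$ matrix $M$ by
$$(b,b)=E\,Z(w),\qquad M=E\,[Z(w)w^T].$$
The divergence theorem gives
$$(b,b)=2d\,J\,E_0[V(w)w],\qquad M=J\Sigma,\qquad \Sigma:=2d\,E_0[V(w)ww^T]-(EV)I. \tag{3.1}$$
The matrix $\Sigma$ is symmetric. Define $\Gamma:R^d\to R^{2d}$ and $D\ge0$ by
$$\Gamma p=M(p,0),\qquad D=\|\Gamma\|_F.$$
Since $M$ commutes with $\sigma$, we have $|M(0,q)|=|\Gamma q|$. Therefore $\|M\|_F=\sqrt2D$ and $\operatorname{tr}M\le2dD$.

The next lemma shows that these averages constrain every point of the graph of $Z$.

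**Lemma 3.3.** *Let $\omega=(\omega_1,\omega_2)\in R^{2d}$, $\zeta\in Z(\omega)$ and $v=\zeta-(b,b)$. Then*
$$|M^T\omega|\le6dD+|v|+\langle\omega,v\rangle, \tag{3.2}$$
$$|\Gamma\omega_1|\le|M^T\omega|+\big(2D\,|\omega|\,|M^T\omega|\big)^{1/2}. \tag{3.3}$$

*Proof.* Put $Y(w)=Z(w)-(b,b)$ and $m(w)=\langle Y(w)-v,w-\omega\rangle$. Monotonicity gives $m\ge0$. Since $EY=0$, $Ew=0$ and $E[ww^T]=I/(2d+2)$, we have
$$Em=\operatorname{tr}M+\langle\omega,v\rangle,\qquad E[m(w)w]=a-M^T\omega-\frac{v}{2d+2},$$
where $a=E[\langle Y(w),w\rangle w]$.

The inequality $Em\ge0$ holds for every point of the graph. Thus $\operatorname{tr}M+\langle Y(w),w\rangle\ge0$ almost everywhere, and
$$|a|=\big|E[(\operatorname{tr}M+\langle Y(w),w\rangle)w]\big|\le2\operatorname{tr}M.$$
Together with $|E[m(w)w]|\le Em$, this gives $|M^T\omega|\le3\operatorname{tr}M+|v|+\langle\omega,v\rangle$, and (3.2) follows.

For a unit vector $e\in R^{2d}$, let $w^*$ be the reflection of $w$ in $e^\perp$. Then
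$$4\langle Me,e\rangle=E\langle Z(w)-Z(w^*),w-w^*\rangle\ge0.$$
So $A=(M+M^T)/2$ is positive semidefinite, and
$$|A\omega|^2\le\|A\|\langle A\omega,\omega\rangle\le2D|\omega||M^T\omega|.$$
By (3.1), $|\Sigma J\omega|=|M^T\omega|$ and $|\Sigma\omega|=|M\omega|\le|M^T\omega|+2|A\omega|$. Since $|\Gamma\omega_1|=\frac12|\Sigma\omega+\Sigma J\omega|$, we obtain (3.3). □

We now construct the penalty. Put $Q=\Gamma^T\Gamma/D^2$ if $D>0$, and $Q=0$ otherwise. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $Q$, with orthonormal eigenvectors $e_1,\dots,e_d$. Put $\mu_{d+1}=0$ and $\gamma_j=\mu_j-\mu_{j+1}$. Let $P_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$. Define
$$\nu(u)=\sum_{j=1}^d\gamma_j|P_ju|,\qquad \chi(u)=\max\{\nu(u),\,2|u|-6D\}+(|u|-D)_+,$$
$$\Psi_H(z)=\chi(z-b).$$
Only the terms with $\gamma_j>0$ contribute, so $\nu$ does not depend on the choice of eigenvectors. It is a seminorm with $\nu(u)\le|u|$. Hence $\chi$ is convex and $3$-Lipschitz, $\chi(0)=0$, and $\chi(u)\ge(|u|-D)_+$.

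**Lemma 3.4.** *Let $H$ and $H'$ be games, possibly on different sets, with $|V-V'|\le\varepsilon$ on the closed unit ball. Then*
$$|b-b'|\le2d\varepsilon,\qquad\|\Psi_H-\Psi_{H'}\|_\infty\le200d^2\varepsilon .$$

*Proof.* The first estimate follows from (3.1). Since $2d\,E_0\langle w,e\rangle^2=1$ for unit vectors $e$, (3.1) also gives $\|M-M'\|\le2\varepsilon$. Hence
$$|D-D'|\le\Delta:=\|\Gamma-\Gamma'\|_F\le2d\varepsilon.$$

Put $\eta=\|Q-Q'\|$. We claim that
$$\nu(u)\le\nu'(u)+4d\eta|u|. \tag{3.4}$$
We use the argument of Davis and Kahan [7]. By Weyl's inequality, $|\mu_j-\mu_j'|\le\eta$. For $W=(I-P_j')P_j$ we have
$$WQ-Q'W=(I-P'_j)(Q-Q')P_j,$$
$$\|WQ\|\ge\mu_j\|W\|,\qquad\|Q'W\|\le(\mu_{j+1}+\eta)\|W\|.$$
As $\|W\|\le1$, it follows that $\gamma_j\|W\|\le2\eta$. Moreover, $|P_ju|\le|P_j'u|+\|W\||u|$ and $\gamma_j\le\gamma_j'+2\eta$. Thus $\gamma_j|P_ju|\le\gamma_j'|P_j'u|+4\eta|u|$, and summation proves (3.4).

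We next compare the maxima in $\chi(u)$ and $\chi'(u)$. If $|u|\ge6D$, the first maximum equals $2|u|-6D$, so it exceeds the second by at most $6\Delta$.

If $|u|<6D$, then $D>0$ and $\|\Gamma/D-\Gamma'/D'\|_F\le2\Delta/D$, where $\Gamma'/D'$ means $0$ if $D'=0$. Hence $\eta\le4\Delta/D$. By (3.4), the first maximum exceeds the second by at most $96d\Delta$.

The remaining terms of $\chi$ and $\chi'$ differ by at most $\Delta$. By symmetry, $\|\chi-\chi'\|_\infty\le97d\Delta$. Therefore
$$\|\Psi_H-\Psi_{H'}\|_\infty\le97d\Delta+3|b-b'|\le200d^2\varepsilon.\qquad\square$$

For $r>0$, let $G_r(H)\subset R^d$ be the set of all $\pi x$ such that $(x,y)$ is a saddle point of $H^{(p,q)}$ for some $y$ and some $|p|,|q|\le r$. The dimension of a set means that of its affine hull. Put $\kappa=800d^7$, and define the game
$$H^+(x,y)=H(x,y)+\kappa\Psi_H(\pi y)-\kappa\Psi_H(\pi x).$$

**Lemma 3.5.** *For every game $H$,*
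$$\dim G_1(H^+)\le\max\{0,\ \dim G_{4\kappa}(H)-1\}.$$

*Proof.* Let $(x,y)$ be a saddle point of $(H^+)^{(p,q)}$ with $|p|,|q|\le1$. Put $u_1=\pi x-b$, $u_2=\pi y-b$ and $t=\max\{|u_1|,|u_2|\}$.

Apply 2) of Remark 2.5 to each player. We obtain $\xi_i\in\kappa\,\partial\chi(u_i)$ such that $(x,y)$ is a saddle point of $H^\omega$, where $\omega=(p-\xi_1,q-\xi_2)$. Both components of $\omega$ have norm at most $3\kappa+1\le4\kappa$. Thus $|\omega|\le6\kappa$, and
$$G_1(H^+)\subset G_{4\kappa}(H). \tag{3.5}$$

Since $\langle\xi_i,u_i\rangle\ge\kappa\chi(u_i)\ge\kappa(|u_i|-D)_+$, inequality (3.2) with $v=(u_1,u_2)$ yields
$$|M^T\omega|+\kappa(t-D)_+\le6dD+4t.$$
As $\kappa\ge6d+8$, we get $t\le2D$, and then $|M^T\omega|\le14dD$. If $D=0$, this shows that $G_1(H^+)=\{b\}$, and the lemma holds.

Let $D>0$. By (3.3),
$$|\Gamma\xi_1|\le|\Gamma p|+|\Gamma(p-\xi_1)|\le D+14dD+\sqrt{168\kappa d}\,D\le28\sqrt{\kappa d}\,D.$$
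Equivalently,
$$\langle Q\xi_1,\xi_1\rangle\le784\kappa d. \tag{3.6}$$
Since $\sum_j j\gamma_j=\operatorname{tr}Q=1$, there is an index $j$ with $\gamma_j\ge d^{-2}$. We show that $P_ju_1=0$.

On the ball $|u|\le2D$ we have $\chi(u)=\nu(u)+(|u|-D)_+$. Replacing $u_1$ by $u_1-P_ju_1$ increases neither $|u_1|$ nor any $|P_iu_1|$, and it removes the $j$th term of $\nu$. Hence
$$\langle\xi_1,P_ju_1\rangle\ge\kappa\big(\chi(u_1)-\chi(u_1-P_ju_1)\big)\ge\kappa\gamma_j|P_ju_1|.$$
If $P_ju_1\ne0$, then $|P_j\xi_1|\ge\kappa\gamma_j$, and
$$\langle Q\xi_1,\xi_1\rangle\ge\mu_j\kappa^2\gamma_j^2\ge\kappa^2d^{-6}=800\kappa d.$$
This contradicts (3.6).

Thus $G_1(H^+)$ lies in the hyperplane $b+e_1^\perp$. By (3.5), it remains to show that $G_{4\kappa}(H)$ does not lie in this hyperplane. If it did, $\langle Z(w),(e_1,0)\rangle$ would be constant on the unit ball, so $M^T(e_1,0)=0$. But (3.1) gives
$$|M^T(e_1,0)|=|\Sigma(e_1,0)|=|\Gamma e_1|=D\sqrt{\mu_1}>0.\qquad\square$$

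We can now prove the selection theorem. Its third variable $z$ is a reference point.

**Theorem 3.6.** *Let $\delta>0$ and $L_d=(5d)^{24d}$. There is a mapping $s:\mathcal B\times\mathcal K\times R^d\to R^d$ with the following properties.*

(i) *$s(\varphi,K,z)\in\pi S_\delta(\varphi,K)$.*

(ii) *$s(\varphi,K,z)=z$ whenever $z\in\pi S_{\delta/5}(\varphi,K)$.*

(iii) *For any two triples,*
$$|s(\varphi,K,z)-s(\varphi',K',z')|\le L_d\left(\frac{\|\varphi-\varphi'\|_\infty+(\ell+\delta)h(K,K')}{\delta}+|z-z'|\right).$$

*Proof.* Put $c_k=16\kappa(4\kappa)^k/\delta$ and $\psi_0=\frac\delta2|\cdot-z|$. Define games $H_k$ on $K$ and convex functions $\psi_k$ on $R^d$ recursively by
$$H_k(x,y)=c_k\big(H_\varphi(x,y)+\psi_k(\pi y)-\psi_k(\pi x)\big),\qquad\psi_{k+1}=\psi_k+\frac{\kappa}{c_k}\Psi_{H_k}.$$
Since $\sum_k3\kappa/c_k\le\delta/4$, each $\psi_k-\psi_0$ is $\delta/4$-Lipschitz, and each $\psi_k$ is $3\delta/4$-Lipschitz.

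We have $H_{k+1}=4\kappa H_k^+$, so $G_{4\kappa}(H_{k+1})=G_1(H_k^+)$. By Lemma 3.5, the nonempty set $G_{4\kappa}(H_d)$ has dimension zero. Let $s=s(\varphi,K,z)$ be its only point.

By Lemma 3.2(iii), $H_d$ has a saddle point $(x,x)$. Then $\pi x=s$, and
$$H_\varphi(x,y)+\psi_d(\pi y)-\psi_d(s)\ge0,\quad\forall y\in K, \tag{3.7}$$
with equality at $y=x$. By 2) of Remark 2.5, there is $p\in-\partial\psi_d(s)$ such that $H_\varphi(x,y)\ge\langle p,\pi(y-x)\rangle$ on $K$. As $|p|\le\delta$, Lemma 3.1(iii) proves (i).

Suppose that $z=\pi\bar x$ with $\bar x\in S_{\delta/5}(\varphi,K)$. By Lemma 3.1(ii),
$$H_\varphi(x,\bar x)\le-\varphi(\bar x,x)\le\tfrac\delta5|s-z|.$$
Taking $y=\bar x$ in (3.7), we obtain
$$\tfrac\delta4|s-z|\le\psi_d(s)-\psi_d(z)\le\tfrac\delta5|s-z|.$$
This proves (ii).

For (iii), assume $\|\varphi-\varphi'\|_\infty<\infty$. Mark the objects built from the second triple by primes, and put
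$$\varepsilon_k=\|\varphi-\varphi'\|_\infty+2(\ell+\delta)h(K,K')+\|\psi_k-\psi_k'\|_\infty.$$
For $|w|\le1$, the formula for $H_k^w/c_k$ defines a function on $\Omega\times\Omega$ that is $(\ell+\delta)$-Lipschitz in each variable. Replacing $K$ by $K'$ therefore changes its max–min value by at most $2(\ell+\delta)h(K,K')$. Replacing $(\varphi,\psi_k)$ by $(\varphi',\psi_k')$ changes it by at most $\|\varphi-\varphi'\|_\infty+2\|\psi_k-\psi_k'\|_\infty$. Hence the value functions of $H_k$ and $H_k'$ satisfy
$$|V_k(w)-V_k'(w)|\le2c_k\varepsilon_k,\qquad|w|\le1. \tag{3.8}$$
Lemma 3.4 now gives
$$\varepsilon_{k+1}\le(1+400\kappa d^2)\varepsilon_k\le(5d)^9\varepsilon_k.$$

Since $G_{4\kappa}(H_d)=\{s\}$, the vector $b$ associated with $H_d$ is $s$. By Lemma 3.4 and (3.8),
$$|s-s'|\le4dc_d\varepsilon_d\le64\kappa d\,(4\kappa)^d(5d)^{9d}\,\frac{\varepsilon_0}{\delta}.$$
The quotient $\varepsilon_0/\delta$ is at most twice the expression in parentheses in (iii). Finally, $128\kappa d\le(5d)^8$ and $4\kappa\le(5d)^7$. The resulting constant is at most $(5d)^{16d+8}\le L_d$. □

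Property (ii) gives an extension theorem.

**Corollary 3.7.** *Let $X=R^d$, let $\pi$ be the identity, and let $\delta>0$. Let $\lambda\mapsto(\varphi_\lambda,K_\lambda)$ be a Lipschitz mapping from a metric space $\Lambda$ into $\mathcal B\times\mathcal K$. Then every Lipschitz selection of $S_{\delta/5}(\varphi_\lambda,K_\lambda)$ on a subset of $\Lambda$ extends to a Lipschitz selection of $S_\delta(\varphi_\lambda,K_\lambda)$ on $\Lambda$. In particular, every exact solution, essential or not, lies on such a selection.*

*Proof.* Extend the given selection, coordinate by coordinate, to a Lipschitz mapping $z:\Lambda\to R^d$. Then take $s(\varphi_\lambda,K_\lambda,z(\lambda))$. □

Monotonicity cannot be dropped, even when the solution is unique and continuous in the parameter.

**Example 3.8.** Let $\Omega=K=[-\frac12,\frac12]$ and $|\lambda|\le\frac18$. The function $g_\lambda(x)=x-x^3+\lambda$ maps $K$ into itself. Put
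$$\varphi_\lambda(x,y)=|y-g_\lambda(x)|-|x-g_\lambda(x)|.$$
With $\ell=1$, all of (A1)–(A3) hold except the inequality in (A1). Also $\|\varphi_\lambda-\varphi_{\lambda'}\|_\infty\le2|\lambda-\lambda'|$. For $|p|<1$, a point $x$ solves $(EP_p)$ exactly when $x=g_\lambda(x)$. Thus $S_\delta(\varphi_\lambda,K)=\{\lambda^{1/3}\}$ for every $\delta<1$, and there is no Lipschitz selection.

**Remark 3.9.** 1) The order $1/\delta$ is optimal. Let $\Omega=K=[-1,1]$, $\delta\le\ell/2$ and $\varphi_\pm(x,y)=\pm2\delta(y-x)$. Then $S_\delta(\varphi_\pm,K)=\{\mp1\}$ and $\|\varphi_+-\varphi_-\|_\infty=8\delta$. Every selection therefore has constant at least $1/(4\delta)$.

2) Some dependence on $d$ is necessary. For $\varphi=0$ and $\Omega=R^d$, the theorem selects a point from every compact convex set. The best Lipschitz constant of such a selection tends to infinity with $d$; see [13]. We do not determine the optimal growth of $L_d$.

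3) The tilt depends on the data, and no continuity of the tilt is asserted.

## 4 Applications

Throughout this section we take $z=0$ in Theorem 3.6. Except in Corollary 4.5, $\pi$ is the identity.

We start with variational inequalities. Let $\Omega\subset R^d$ be bounded and convex. Let $\mathcal T$ be the class of monotone upper semicontinuous mappings $T$ on $\Omega$ whose values are nonempty compact convex subsets of the ball $\{|\xi|\le\ell\}$. Write $N_K(x)$ for the normal cone to $K$ at $x$.

**Corollary 4.1.** *For every $\delta>0$ there are points $x=x(T,K)\in K$, defined for $(T,K)\in\mathcal T\times\mathcal K$, such that $\operatorname{dist}(0,T(x)+N_K(x))\le\delta$ and*
$$|x(T,K)-x(T',K')|\le\frac{L_d}{\delta}\Big(\operatorname{diam}\Omega\cdot\sup_{y\in\Omega}h(T(y),T'(y))+(\ell+\delta)h(K,K')\Big).$$

*Proof.* The function $\varphi(x,y)=\max_{\xi\in T(x)}\langle\xi,y-x\rangle$ satisfies (A1)–(A3). If $x$ solves $(EP_p)$, the minimax theorem on $T(x)\times K$ gives $\xi\in T(x)$ with $\langle\xi-p,y-x\rangle\ge0$ for all $y\in K$. Thus $p\in T(x)+N_K(x)$. The estimate follows from Theorem 3.6(iii). □

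In vector problems, the tilt can sometimes be absorbed by the weights. Given $T_1,\dots,T_m:\Omega\to R^d$, a point $x\in K$ solves the vector variational inequality if no $y\in K$ satisfies
$$(\langle T_i(x),y-x\rangle)_{i=1}^m\in-R^m_+\setminus\{0\}.$$

**Corollary 4.2.** *Fix $\alpha>0$. Consider continuous $T_1,\dots,T_m$ such that $\sum_iT_i\in\mathcal T$ and*
$$\sum_i\langle T_i(x),v\rangle^2\ge\alpha^2|v|^2,\quad\forall x\in\Omega,\ v\in R^d.$$
*Then the exact solutions of the vector variational inequality have a selection that is Lipschitz in $(T_1,\dots,T_m,K)$, for the uniform and Hausdorff distances.*

*Proof.* Apply Corollary 4.1 to $\sum_iT_i$ with $\delta=\alpha/2$. At the selected point $x$, the tilt can be written as $p=\sum_ia_iT_i(x)$ with $|a|\le|p|/\alpha\le1/2$. Hence $\sum_i(1-a_i)\langle T_i(x),y-x\rangle\ge0$ on $K$, and all the weights $1-a_i$ are positive. □

We turn to saddle points. Let $U_1\subset R^n$ and $U_2\subset R^k$ be convex, and fix $\beta>0$. Consider functions $\mathcal L(a,b)$ on $U_1\times U_2$ that are convex in $a$, concave in $b$ and $\beta$-Lipschitz in each variable. Let $K_i\subset U_i$ be nonempty, compact and convex.

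**Corollary 4.3.** *For every $\delta>0$ one can select a point of $K_1\times K_2$, Lipschitz in $(\mathcal L,K_1,K_2)$ for the uniform and Hausdorff distances, that is a saddle point of*
$$\mathcal L(a,b)-\langle p_1,a\rangle+\langle p_2,b\rangle$$
*for some $(p_1,p_2)$ of norm at most $\delta$.*

*Proof.* Apply Theorem 3.6 on $K_1\times K_2$ to $\varphi((a,b),(a',b'))=\mathcal L(a',b)-\mathcal L(a,b')$, with $\ell=2\beta$. □

This gives stable Lagrange multipliers for the scalar problem
$$(P)\qquad\min f(x)\quad s.t.\quad g_i(x)\le0,\ \ i=1,\dots,k,\quad x\in K.$$
Fix a bounded convex set $U\subset R^n$ and $\beta,\tau>0$. Call $(f,g,K)$ *admissible* if:

- $K\subset U$ is compact and convex;
- $f$ and the $g_i$ are convex and $\beta$-Lipschitz on $U$, with $|g_i|\le\beta$;
- some $x_0\in K$ satisfies $g_i(x_0)\le-2\tau$ for all $i$.

**Corollary 4.4.** *For $0<\delta\le\tau$ there is a Lipschitz mapping $(f,g,K)\mapsto(x,\mu)$ on the admissible data with the following property. For some $(p_1,p_2)$ of norm at most $\delta$, the point $x$ minimizes $f-\langle p_1,\cdot\rangle$ on $\{y\in K:g(y)+p_2\le0\}$, and $\mu$ is a Lagrange multiplier for this problem.*

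*Proof.* Fix $\rho>(\beta+\tau)\operatorname{diam}U/\tau$. Apply Corollary 4.3 to $f(x)+\langle\mu,g(x)\rangle$ on $K\times[0,\rho]^k$. These functions have a common Lipschitz constant and depend on $(f,g)$ in a Lipschitz way.

Comparing the saddle point $(x,\mu)$ with $(x,0)$ and $(x_0,\mu)$ gives
$$f(x)-\langle p_1,x\rangle\le f(x_0)-\langle p_1,x_0\rangle-\tau\sum_i\mu_i.$$
Hence $\mu_i<\rho$ for all $i$. Maximality in $\mu$ now gives $g(x)+p_2\le0$ and $\langle\mu,g(x)+p_2\rangle=0$. Minimality in $x$ is the remaining Karush–Kuhn–Tucker condition. □

Finally, we consider multiobjective games. Player $i\in\{1,\dots,n\}$ chooses $x_i$ in a nonempty weakly compact convex set $K_i\subset U_i$, where $U_i$ is a fixed convex subset of a Banach space. The player minimizes
$$(c_i(x),f_i(x_i))\in R^{1+m_i}$$
in the componentwise order. Thus one criterion is coupled to the other players, and the rest are private. A *Pareto–Nash equilibrium* is a profile $x$ in which each $x_i$ is efficient for player $i$ against $x_{-i}$.

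Put $U=\prod U_i$, $K=\prod K_i$, $f=(f_1,\dots,f_n)$, $d=\sum m_i\ge1$ and
$$\varphi_c(x,y)=\sum_i\big(c_i(y_i,x_{-i})-c_i(x)\big).$$
Fix $\beta>0$. Call $(c,f,K)$ *admissible* if $\varphi_c$ satisfies (A1)–(A3) on $U$ with constant $\beta$, and $f$ is $\beta$-Lipschitz with convex components taking values in $[-\beta,\beta]$. For instance, (A1) holds when $n=2$ and $c_1+c_2=0$.

**Corollary 4.5.** *One can select an exact Pareto–Nash equilibrium $x$ of each admissible game so that, for any two such games,*
$$|f(x)-f'(x')|\le C\big(\|\varphi_c-\varphi_{c'}\|_\infty+\|f-f'\|_\infty+h(K,K')\big),$$
*where $C$ depends only on $d$ and $\beta$. On the games that satisfy $|f(x)-f(y)|\ge\alpha\|x-y\|$ on $U$, for a fixed $\alpha>0$, the equilibrium itself is Lipschitz in the data.*

*Proof.* Let $\mathbf 1=(1,\dots,1)\in R^d$. Take $\Omega=U\times R^d$, with the norm $\|x\|+|t|$, and let $\pi(x,t)=t$. Put
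$$\tilde K=\{(x,t):x\in K,\ f(x)\le t\le\beta\mathbf 1\},$$
$$\varphi((x,t),(y,r))=\varphi_c(x,y)+\langle\mathbf 1,r-t\rangle.$$
The set $\tilde K$ is nonempty, weakly compact and convex, and $\varphi\in\mathcal B$ with $\ell=\beta+\sqrt d$.

If $(x,t)\in\tilde K$ and $x'\in K'$, then $(x',\max\{t,f'(x')\})\in\tilde K'$, where the maximum is componentwise. Therefore
$$h(\tilde K,\tilde K')\le(1+\beta)h(K,K')+\|f-f'\|_\infty.$$

Theorem 3.6 with $\delta=1/2$ gives $(x,t)\in\tilde K$, with $t$ Lipschitz in the data, such that
$$\varphi_c(x,y)+\langle\mathbf 1-p,\ f(y)-t\rangle\ge0,\quad\forall y\in K,$$
for some $p$ with $|p|\le1/2$. All components of $\mathbf 1-p$ are positive. Taking $y=x$ shows that $t=f(x)$, which proves the estimate. Taking $y=(y_i,x_{-i})$ shows that $x_i$ minimizes a combination of the criteria of player $i$ with positive weights. Hence $x_i$ is efficient.

The last assertion follows from $\alpha\|x-x'\|\le|f(x)-f'(x')|+\|f-f'\|_\infty$. □
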